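# The price of decomposing a vector equilibrium problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Under convexity assumptions, every weak solution of a vector equilibrium problem is a proper solution of some subproblem. We ask what happens to the trade-off bound in Geoffrion's definition when the subproblem may keep only $k$ criteria. We consider problems on convex subsets of $\mathbb R^d$, $d\ge2$, whose bifunction is componentwise convex in its second argument, and solutions with trade-off bound $\mu\ge1$. For $k<2d$ no bound depending only on $d$ and $\mu$ can be guaranteed, although $d+1$ criteria suffice for properness itself. For $2d\le k\le d^A$ the best guarantee has exact order $\mu(d^2/k+\sqrt d)$, with constants depending only on $A$. For all $k\ge 2d$ we determine it within a factor $O(\sqrt{\log d})$. The main tool is a simultaneous Carathéodory theorem: among finitely many vectors of $\mathbb R^m$ there are $O(Rm)$ whose conic hull contains every combination of all the vectors with coefficients in $[1,R]$.

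**Keywords** Vector equilibrium problem · Proper solution · Trade-off bound · Decomposition · Carathéodory's theorem

## 1 Introduction

Convex multi-criteria problems can be studied through their subproblems. Lowe et al. (1984) showed that each weakly efficient point is efficient for some selection of the criteria. Ward (1989) and Ehrgott and Nickel (2002) related the size of such selections to the dimension $d$ of the decision space. Popovici (2017) extended the decomposition to vector equilibrium problems and strengthened it: each weak solution is a *proper* solution of a subproblem. By Helly's theorem, that subproblem can be taken to have at most $d+1$ criteria.

Properness in the sense of Geoffrion (1968) comes with a number $\mu$, which bounds the ratio of any gain to the largest accompanying loss. The results above say nothing about this number, and a subproblem with an enormous $\mu$ is hardly distinguishable from an improper one. We therefore ask: *if a solution has trade-off bound $\mu$, what bound can be guaranteed in its best subproblem with at most $k$ criteria?*

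We answer this for bifunctions that are convex in the second argument and for $\mu\ge1$. No guarantee exists until $k=2d$. From there the price has order $\mu d^2/k$ until $k$ reaches $d^{3/2}$. It then stays of order $\mu\sqrt d$ for every polynomial number of criteria. Losing only a constant factor takes exponentially many criteria.

The closest earlier results belong to convex geometry, where $2d$ is the familiar Steinitz number. Improving on Ivanov and Naszódi (2022), Almendra-Hernández et al. (2022) proved that a polytope $Q\subseteq-\mu Q$ in $\mathbb R^d$ has at most $2d$ vertices whose convex hull $Q'$ satisfies $Q\subseteq-(\mu+2)dQ'$. For unconstrained linear criteria this is our upper bound at $k=2d$, and we adapt their proof for that case. For very large $k$ we use tensor powers, following Barvinok (2014). The new parts are the decay $d^2/k$ and the lower bounds. The latter ask more than lower bounds for polytope approximation, since a subproblem only has to control the criteria that it keeps.

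Section 2 proves the simultaneous Carathéodory theorem. Section 3 defines the trade-off bounds and constructs good subproblems. Section 4 gives the extremal examples, the main theorem and its consequences.

## 2 Conic combinations with bounded weights

Throughout, $c$ and $C$ denote positive absolute constants, $\mathbf 1=(1,\dots,1)$, and $C_0:=2^{18}$. No constant has been optimized.

**Theorem 1** *For any $a_1,\dots,a_N\in\mathbb R^m$ and $R\ge1$ there is $S\subseteq\{1,\dots,N\}$ with $|S|\le C_0Rm$ such that*
$$\sum_{i=1}^N w_ia_i\in\operatorname{cone}\{a_i\mid i\in S\}\quad\text{for all }w\in[1,R]^N .$$

*Remark 1* The order $Rm$ is optimal when $m=2q$ and $R\le q$. Take the $q^2$ vectors $(e_j,e_l)\in\mathbb R^q\times\mathbb R^q$. Give weight $R$ to those with a prescribed $j$ and weight $1$ to the others. In the sum, the $j$th coordinate of the first block is $Rq$, and all coordinates of the second block are $R+q-1$. Hence $S$ contains at least $R/2$ vectors for each $j$.

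*Remark 2* The proof combines two recent ideas. Reis and Rothvoss (2026) sparsified zonotopes by observing that the volume of a Minkowski difference is separately convex in the segment lengths. Friedland (2026) bounded supports through the second variation at an extremum under exact linear constraints. Their two-sided approximations use on the order of $m/\varepsilon^2$ terms, and the accuracy relevant here is $\varepsilon\approx1/R$. To get linear dependence on $R$ we weight the volume exponentially and optimize the weight. A linear dependence on an imbalance parameter, up to logarithmic factors, is known for a related sampling problem (Munteanu and Omlor 2024).

Replace $a_i$ by $(a_i,1)$ and pass to the linear span. This at most doubles $m$. It therefore suffices to prove Theorem 1 with the constant $2^{17}$, assuming that the $a_i$ span $\mathbb R^m$ and that $\langle e,a_i\rangle=1$ for some $e$ and all $i$. For $u\in\mathbb R^N_+$ put
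$$\sigma=\sum_i a_i,\qquad Z(u)=\sum_i[0,u_ia_i],\qquad Z=Z(\mathbf 1),\qquad K(u)=\{x\mid x+Z\subseteq Z(u)\}.$$
We use the identity $Z(u+v)=Z(u)+Z(v)$ and the cancellation law for Minkowski sums of compact convex sets. In particular,
$$x\in K(u+\tfrac12\mathbf 1)\ \Longrightarrow\ x+\tfrac12Z\subseteq Z(u).\tag{1}$$

Fix a random vector $\xi$ with a $C^\infty$ log-concave density supported in $[\frac14,\frac12]^N$. For $u\in\,]-\frac14,\infty[^N$ and $y\in\mathbb R^m$ define
$$V(u,y)=\mathbb E\int_{K(u+\xi)}\exp(-\langle y,x\rangle)\,dx,\qquad L=\log V .$$
The function $V$ is smooth, and whether it is positive depends only on $u$. Where it is positive, consider the probability density proportional to $\mathbb P\{x\in K(u+\xi)\}\exp(-\langle y,x\rangle)$. Its mean is
$$\bar x=-\nabla_yL\in K(u+\tfrac12\mathbf 1),$$
and its covariance $\nabla^2_yL$ is positive definite. We write $\partial_i=\partial/\partial u_i$ and $g_i=\partial_iL$.

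**Lemma 1** *The function $L$ is concave in $u$. Wherever it is finite,*
$$g_i>0\quad\text{and}\quad 0\le-\partial_i^2L\le g_i\,(g_i+\langle y,a_i\rangle).$$

*Proof* The set $\{(u,x)\mid u\ge0,\ x\in K(u)\}$ is convex. Marginals of log-concave functions are log-concave (Prékopa 1973), so $L$ is concave in $u$. Since $K(u+he_i)\supseteq K(u)+[0,ha_i]$ for $h>0$, the function $L$ is strictly increasing in $u_i$. Concavity then gives $g_i>0$.

Fix all coordinates of $u$ except $u_i=r\in[0,r_0]$, write $K_r$ for $K(u)$, and put $\kappa=\langle y,a_i\rangle$. By cancellation,
$$K_r=\{x\mid x+[0,(r_0-r)a_i]\subseteq K_{r_0}\}.$$
If a line $\tau\mapsto x_0+\tau a_i$ meets $K_{r_0}$ for $\tau\in[\alpha,\beta]$, then it meets $K_r$ for $\alpha\le\tau\le\beta-r_0+r$. Let $\psi(r)$ be the integral of $\exp(-\langle y,x\rangle)$ over this segment. Then $\psi'(r)$ is a positive constant times $\exp(-\kappa r)$ for $r>r_0-\beta+\alpha$, and is zero before that.

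Thus $\exp(\kappa r)(\psi(r+h)-\psi(r))$ is nondecreasing in $r$ for each $h>0$. This property survives integration over parallel lines and averaging over $\xi$. Hence $\partial_i^2V+\kappa\,\partial_iV\ge0$, and
$$-\partial_i^2L=g_i^2-\partial_i^2V/V\le g_i^2+\kappa g_i.\qquad\square$$

Set $B=4096Rm$. For $t>0$ define
$$\Phi(u,t)=\inf\{L(u,y)\mid t\langle y,\sigma\rangle=B\}-2m\log t\in[-\infty,\infty[ .$$

**Lemma 2** *The following assertions hold:*

1° *$\Phi$ is upper semicontinuous and nondecreasing in $u$, and $\Phi(u,t)+2m\log t$ is nondecreasing in $t$.*

2° *On $\{(u,t)\mid t>0,\ 0\le u_i\le Nt\ \forall i\}$ the superlevel sets of $\Phi$ are compact.*

3° *If $\Phi(u,t)$ is finite, the infimum is attained at a unique $y$, which depends smoothly on $(u,t)$ nearby. At this $y$ we have $\partial_i\Phi=g_i$ and $\bar x=\varepsilon\sigma$ with $\varepsilon>0$. If, moreover, $\lambda=1$ maximizes $\Phi(\lambda u,\lambda t)$, then*
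$$\sum_iu_ig_i+\varepsilon B/t=2m.\tag{2}$$

*Proof* 1° The function $\exp\Phi$ is the infimum of the continuous functions $t^{-2m}V(u,y/t)$ over $\langle y,\sigma\rangle=B$. Each of them is nondecreasing in $u$. Since $\langle e,x\rangle\ge0$ on every $K(u)$, adding a positive multiple of $e$ to $y$ does not increase $V$, while it increases $\langle y,\sigma\rangle$. This gives the monotonicity in $t$.

2° If $Nt\le\frac14$, then $K(u+\xi)$ is empty. For any $t$, the choice $y=Be/(Nt)$ gives
$$\Phi(u,t)\le\log\operatorname{vol}Z+m\log(Nt+1)-2m\log t,$$
which tends to $-\infty$ as $t\to\infty$.

3° For each nonzero $y'\perp\sigma$, the density above must charge $\{x\mid\langle y',x\rangle<0\}$. Otherwise $V(u,y+hy')\to0$ as $h\to\infty$, and $\Phi(u,t)=-\infty$. So the strictly convex function $L(u,\cdot)$ tends to $+\infty$ along every ray of the constraint hyperplane, and has a unique minimizer there. The implicit function theorem gives smooth dependence.

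Stationarity gives $\partial_i\Phi=g_i$ and $\bar x=\varepsilon\sigma$. We have $\varepsilon>0$ because $\langle e,\bar x\rangle>0$. Differentiating $L(\lambda u,y/\lambda)-2m\log(\lambda t)$ at $\lambda=1$ yields (2). $\square$

Call $(u,t)$ *admissible* if $u\ge0$, $t>0$ and $\sum_iu_ia_i=t\sigma$. Then $\sum_iu_i=Nt$, so Lemma 2 (2°) applies.

**Lemma 3** *Let $(u,t)$ be admissible, with $\Phi(u,t)$ finite and $q:=|\operatorname{supp}u|\ge32B$. Put $\eta=32B/q$. Then there is an admissible $(u',t')$ with*
$$|\operatorname{supp}u'|\le q/2\quad\text{and}\quad\Phi(u',t')\ge\Phi(u,t)-2m\eta\log4 .$$

*Proof* Only indices in $\operatorname{supp}u$ are used below; all other coordinates stay zero. Consider the polytope
$$P=\Big\{z\in[0,4]^{\operatorname{supp}u}\ \Big|\ \sum_i z_i=q,\ \sum_i z_iu_ia_i=t\sigma\Big\},$$
which contains $\mathbf 1$. For $z\in P$ and $\lambda>0$ put
$$v_i=\lambda u_iz_i^{1+\eta},\qquad u_i'=\lambda4^\eta u_iz_i,\qquad t'=\lambda4^\eta t .$$
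Then $(u',t')$ is admissible and $v\le u'$. By Lemma 2 we can choose $(z,\lambda)$ to maximize $\Phi(v,t')$. Comparison with $(\mathbf 1,1)$ gives
$$\Phi(u',t')\ge\Phi(v,t')\ge\Phi(u,4^\eta t)\ge\Phi(u,t)-2m\eta\log4 .$$
It remains to bound the support of $z$. From now on, $y$ and all derivatives of $L$ refer to $(v,t')$.

*First variation.* By (2), $\sum_i v_ig_i\le2m$. Moving $z$ towards $\mathbf 1$ cannot increase $\Phi$, so
$$\sum_i\lambda u_iz_i^\eta g_i\le\sum_i v_ig_i\le2m.$$
Since $\eta\le1$, we have $u_i'\le4\lambda u_iz_i^\eta$, and hence $\sum_iu_i'g_i\le8m\le B$. Also $\sum_iu_i'\langle y,a_i\rangle=t'\langle y,\sigma\rangle=B$. By Lemma 1, $g_i+\langle y,a_i\rangle\ge0$. Thus the numbers $\beta_i=v_i(g_i+\langle y,a_i\rangle)$ satisfy
$$\beta_i\ge0,\qquad\sum_i\beta_i\le\sum_iu_i'(g_i+\langle y,a_i\rangle)\le2B.\tag{3}$$

*Second variation.* Let $F=\{i\mid0<z_i<4\}$. Let $E\subseteq\mathbb R^F$ be the subspace of those $h$ for which
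$$\sum_iz_ih_i=0,\qquad\sum_iz_ih_iu_ia_i=0,\qquad\sum_iv_ih_i\,\partial_i\nabla_yL=0 .$$
Its codimension is at most $2m+1$. For $h\in E$ and small $|\tau|$, replacing $z_i$ by $z_i(1+\tau h_i)$ for $i\in F$ keeps $z$ in $P$. It replaces $v_i$ by $v_i(1+\tau h_i)^{1+\eta}$.

By the third equation and the implicit function theorem, the minimizer $y(\tau)$ has $y'(0)=0$. Also $\langle\nabla_yL,y''(0)\rangle=0$, because $\nabla_yL$ is parallel to $\sigma$ and $\langle y(\tau),\sigma\rangle$ is constant. Put
$$\gamma_i=v_ig_i>0,\qquad Q_{ij}=-v_iv_j\,\partial_i\partial_jL\qquad(i,j\in F).$$
The second derivative of $\Phi$ at $\tau=0$ then equals
$$(1+\eta)\Big(\eta\sum_i\gamma_ih_i^2-(1+\eta)\,h^{T}Qh\Big),$$
and it is nonpositive.

Therefore the matrix $(Q_{ij}/\sqrt{\gamma_i\gamma_j})$ has at least $|F|-2m-1$ eigenvalues that are $\ge\eta/2$. By Lemma 1 it is positive semidefinite and $Q_{ii}\le\gamma_i\beta_i$, so (3) bounds its trace by $2B$. We obtain
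$$|F|\le2m+1+4B/\eta=2m+1+q/8\le q/4 .$$
At most $q/4$ further coordinates of $z$ equal $4$, since $\sum_i z_i=q$. $\square$

*Proof of Theorem 1* We have $K(2\cdot\mathbf 1+\xi)\supseteq Z$, and $Z$ is symmetric about $\sigma/2$. Jensen's inequality then shows that $\Phi(2\cdot\mathbf 1,2)$ is finite. So $\Phi$ attains a finite maximum $\Phi^*$ over the admissible pairs.

Starting from a maximizer, apply Lemma 3 until the support has fewer than $32B$ elements. The values of $\eta$ are at most $1$ and at least double at each step, so their sum is at most $2$. Finally, rescale the resulting pair so that it maximizes $\Phi$ on its ray. We obtain an admissible $(u,t)$ satisfying (2) and
$$|\operatorname{supp}u|<32B,\qquad\Phi(u,t)\ge\Phi^*-m\log256.\tag{4}$$

To bound $t$, consider the admissible pair $(u/t+\mathbf 1,2)$. By (1) we have $K(u+\xi)\subseteq Z(u)$, while $K(u/t+\mathbf 1+\xi)\supseteq t^{-1}Z(u)$. Hence
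$$V(u/t+\mathbf 1,y)\ge t^{-m}V(u,y/t)\quad\text{for all }y.$$
Take the infimum over $2\langle y,\sigma\rangle=B$ and use the monotonicity in $t$ from Lemma 2 (1°). This gives
$$\Phi^*\ge\Phi(u/t+\mathbf 1,2)\ge\Phi(u,t)+m\log(t/4).$$
By (4), $t\le1024$. By (2), $\varepsilon\le2mt/B\le1/(2R)$.

Since $\varepsilon\sigma=\bar x\in K(u+\frac12\mathbf 1)$, relation (1) yields $\varepsilon\sigma+\frac12Z\subseteq Z(u)$. For $w\in[1,R]^N$ we have $w_i/(2R)-\varepsilon\in[0,\frac12]$, so $\frac1{2R}\sum_iw_ia_i\in Z(u)$. Thus $S=\operatorname{supp}u$ works, and $|S|<2^{17}Rm$. $\square$

## 3 Vector equilibrium problems and their trade-off bounds

Let $f=(f_1,\dots,f_n):D\times D\to\mathbb R^n$ satisfy $f(x,x)=0_n$ for all $x\in D$. For a nonempty $I\subseteq I_n=\{1,\dots,n\}$, let $f_I$ be the bifunction with components $f_i$, $i\in I$. The *trade-off bound* of $x$ in this subproblem is
$$\mu_I(x)=\inf\Big\{\mu>0\ \Big|\ -f_i(x,y)\le\mu\max_{j\in I}f_j(x,y)^+\ \ \forall i\in I,\ \forall y\in D\Big\},$$
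where $r^\pm=\max\{\pm r,0\}$ and $\inf\emptyset=\infty$. The set $\text{p-eq}(D\mid f_I)$ of proper solutions consists of the points with $\mu_I(x)<\infty$. For a singleton $I$, these are the solutions of the scalar equilibrium problem. The set $\text{w-eq}(D\mid f)$ of weak solutions consists of those $x$ for which no $y\in D$ makes all $f_i(x,y)$ negative.

Call the problem *convex of dimension $d$* if $D\subseteq\mathbb R^d$ is convex and every $f_i(x,\cdot)$ is convex. No continuity is assumed. Define
$$T(d,k,\mu)=\sup\ \min_{1\le|I|\le k}\mu_I(x).$$
The supremum is over all such problems, with any number $n$ of criteria, and all $x$ with $\mu_{I_n}(x)\le\mu$.

In the rest of this section we fix such a problem and such a point, with $\mu\ge1$. For $z\in D-x$ write
$$\varphi_i(z)=f_i(x,x+z),\qquad G_I(z)=\max_{j\in I}\varphi_j(z)^+ ,$$
and extend each $\varphi_i$ by $+\infty$ outside $D-x$.

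**Lemma 4** *There are a finite set $W\subseteq\{0\}\cup\bigcup_j\partial\varphi_j(0)$ containing $0$, and subgradients $b_i\in\partial\varphi_i(0)$, such that $-b_i\in\mu\operatorname{conv}W$ for all $i\in I_n$.*

*Proof* Fix $i$. The convex functions $\varphi_i$ and $\varphi_i+\mu\varphi_j$ $(j\in I_n)$ are never all negative at a point of $D-x$. By Theorem 21.1 of Rockafellar (1970), some convex combination of them is nonnegative. That is,
$$\varphi_i+\mu\sum_jc_j\varphi_j\ge0,\qquad c_j\ge0,\quad \sum_jc_j\le1.$$
This function vanishes at $0$, and its summands are proper convex functions with a common domain. The subdifferential sum rule (ibid., Theorem 23.8) gives $0=b_i+\mu\sum_{c_j>0}c_ja_{ij}$, with $b_i\in\partial\varphi_i(0)$ and $a_{ij}\in\partial\varphi_j(0)$. Let $W$ consist of $0$ and all the $a_{ij}$. $\square$

Give each nonzero $a\in W$ a *label* $j$ such that $a\in\partial\varphi_j(0)$. If $a=0$ or its label lies in $I$, then $\langle a,z\rangle\le G_I(z)$ on $D-x$.

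Any $t\in\operatorname{conv}W$ is a nonnegative combination of at most $d$ nonzero elements of $W$, with coefficient sum at most $1$. To see this, minimize the coefficient sum and take a basic solution. Consequently,
$$\text{adding at most }d\text{ labels to }I\text{ ensures that }\langle t,z\rangle\le G_I(z)\text{ on }D-x.\tag{5}$$

The next lemma is the known determinant argument for volumetric spanners (see Bhaskara et al. 2023).

**Lemma 5** *Given $b_1,\dots,b_n$ in a Euclidean space of dimension $q$, there are indices $j_1,\dots,j_{2q}$, not necessarily distinct, such that $\langle b_i,z\rangle^2\le\sum_l\langle b_{j_l},z\rangle^2$ for all $i$ and $z$.*

*Proof* Work in the span of the $b_i$, which we may assume has dimension $r\ge1$. Choose the indices to maximize $\det M$, where $M=\sum_lb_{j_l}b_{j_l}^T$. Put $\ell_i=b_i^TM^{-1}b_i$. Exchanging $b_{j_l}$ for $b_i$ shows that
$$(1-\ell_{j_l})(1+\ell_i)+(b_i^TM^{-1}b_{j_l})^2\le1.$$
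Summing over $l$ gives $(2q-r)(1+\ell_i)+\ell_i\le2q$, so $\ell_i\le1$. The Cauchy–Schwarz inequality completes the proof. $\square$

**Theorem 2** *Under the assumptions above, in each of the following cases there is a nonempty $I\subseteq I_n$ such that $-\varphi_i\le\nu G_I$ on $D-x$ for all $i\in I_n$. In particular, $\mu_I(x)\le\nu$.*

1° *$|I|\le2d$ and $\nu=(\mu+2)d$.*

2° *$|I|\le2d+2C_0Rd$ and $\nu=\mu(\sqrt{2d}+4d/R)$, for any $R\ge1$.*

3° *$|I|\le2(d+1)\binom{d+s-1}{s}$ and $\nu=\mu\sqrt{6(1+d/s)}$, for any integer $s\ge1$.*

*Proof* Since $-\varphi_i(z)\le-\langle b_i,z\rangle$, it suffices to bound the latter. Fix $z\in D-x$ and write $G=G_I(z)$. The sets $I$ chosen below do not depend on $z$.

1° If all $b_i$ vanish, any singleton works. Otherwise choose among the $b_i$ a basis $b_{j_1},\dots,b_{j_r}$ of their span with maximal volume. By Cramer's rule, $b_i=\sum_l\beta_lb_{j_l}$ with $|\beta_l|\le1$. Let $I$ consist of the $j_l$ and the labels given by (5) for $t=-\frac1{r\mu}\sum_lb_{j_l}$. Then
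$$-\langle b_i,z\rangle=\sum_l(1-\beta_l)\langle b_{j_l},z\rangle+r\mu\langle t,z\rangle\le(2+\mu)rG .$$

2° Take $j_1,\dots,j_{2d}$ from Lemma 5. Write $-b_{j_l}/\mu=\sum_{a\in W}p_{la}a$ with probability vectors $(p_{la})_{a\in W}$. Apply Theorem 1 to the vectors $p_{la}(a,1)\in\mathbb R^{d+1}$, indexed by the pairs $(l,a)$. Let $I$ consist of the $j_l$ and the labels of the selected nonzero points $a$.

The linear functional $(a,\tau)\mapsto\tau G-\langle a,z\rangle$ is nonnegative on every selected vector. Hence the numbers
$$s_l=\sum_ap_{la}(G-\langle a,z\rangle)=G+\langle b_{j_l},z\rangle/\mu$$
satisfy $\sum_lw_ls_l\ge0$ for all $w\in[1,R]^{2d}$. Choose $w_l=R$ when $s_l<0$, and $w_l=1$ otherwise. Since $s_l\le2G$, we get
$$R\sum_ls_l^-\le\sum_ls_l^+\le4dG.$$
Moreover, $-\mu(G+s_l^-)\le\langle b_{j_l},z\rangle\le G$. By Lemma 5,
$$|\langle b_i,z\rangle|\le\mu\Big(\sum_l(G+s_l^-)^2\Big)^{1/2}\le\mu\big(\sqrt{2d}+4d/R\big)G .$$

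3° Apply Lemma 5 to the tensors $b_i^{\otimes s}$. They lie in a space of dimension $q=\binom{d+s-1}{s}\le(3(1+d/s))^s$. Let $I$ consist of the $2q$ indices $j_l$ and the labels given by (5) for each $-b_{j_l}/\mu$. Then $|\langle b_{j_l},z\rangle|\le\mu G$ for all $l$, so $\langle b_i,z\rangle^{2s}\le2q(\mu G)^{2s}$. $\square$

## 4 Decomposition into subproblems with few criteria

Our lower bounds come from multi-criteria optimization problems. We take $D=\mathbb R^d$, $x=0$ and $f_i(x,y)=F_i(y)-F_i(x)$, at first with linear criteria $F_i=\langle a_i,\cdot\rangle$. We use three elementary facts.

- If each $-a_i$ is a nonnegative combination of the $a_j$ with coefficient sum at most $M$, then $\mu_{I_n}(0)\le M$.
- If $\mu_I(0)<\infty$, then the vectors $a_i$, $i\in I$, have a nontrivial nonnegative linear dependence. This is Gordan's theorem.
- Replacing each $F_i$ by the convex function $\max\{F_i,\theta F_i\}$, with $0<\theta\le1$, multiplies all gains by $\theta$ and leaves all losses unchanged. It therefore multiplies every $\mu_I(0)$ by $\theta$.

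Fix $M=\max\{\mu,d+3\}$. Suppose that a linear problem has $\mu_{I_n}(0)\le M$, and $\mu_I(0)\ge\kappa M$ whenever $|I|\le k$. The third fact, with $\theta=\mu/M$, then gives $T(d,k,\mu)\ge\kappa\mu$. For example, the two criteria $y_1$ and $-My_1$ show that
$$T(d,k,\mu)\ge\mu.\tag{6}$$

**Lemma 6** *Let $d\ge2$ and $\mu\ge1$. Then $T(d,k,\mu)=\infty$ for $1\le k<2d$, and $T(d,k,\mu)\ge\mu d^2/(8k)$ for $k\ge2d$.*

*Proof* Let $p,q\ge1$ be integers with $p+q-1=d$. Identify $\mathbb R^d$ with $\mathbb R^p\times\{\beta\in\mathbb R^q\mid\sum_l\beta_l=0\}$, and put $v_l=e_l-\frac1q\mathbf 1\in\mathbb R^q$. For $0<\gamma\le1/(pq)$ and $\delta=1/(M-\gamma p)$, take the criteria
$$b_j=(-e_j,0),\qquad a_{jl}=\delta\,(e_j+\gamma\mathbf 1,\ v_l)\qquad(1\le j\le p,\ 1\le l\le q).$$
They satisfy
$$-b_j=\frac1{\delta q}\sum_la_{jl}+\gamma\sum_ib_i,\qquad-a_{jl}=\sum_{l'\ne l}a_{jl'}+\delta q\Big(b_j+\gamma\sum_ib_i\Big).$$
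The first coefficient sum is $M$. The second is at most $q-1+(q+1)/(M-1)\le M$. So the whole problem has bound at most $M$.

Let $|I|\le k$ and $\mu_I(0)<\infty$. A nonnegative dependence within $I$ must involve some $a_{jl}$, whose first $p$ coordinates are all positive. It therefore involves every $b_j$. Hence, for some $j$, the set $\Lambda=\{l\mid a_{jl}\text{ is selected}\}$ has cardinality $r\le k/p-1$.

Test the point $z=(e_j,-\sum_{l\in\Lambda}v_l)$. We have $\langle b_j,z\rangle=-1$, and $\langle b_i,z\rangle=0$ for $i\ne j$. Every selected $a_{il}$ satisfies
$$\langle a_{il},z\rangle=\delta\big(1_{\{i=j\}}-1_{\{l\in\Lambda\}}+\gamma+r/q\big)\le\delta(\gamma+r/q).$$
Consequently
$$\mu_I(0)\ge\frac{M-1}{\gamma+r/q}.$$

If $k<2d$, take $p=d$ and $q=1$. Then $r=0$, and we let $\gamma\to0$. If $k\ge2d$, take $p=\lfloor(d+1)/2\rfloor$ and $\gamma=1/(pq)$. Then $\gamma+r/q\le k/(pq)\le4k/d^2$. $\square$

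**Lemma 7** *For $d\ge2$, $k\ge2d$ and $\mu\ge1$,*
$$T(d,k,\mu)\ge c\mu\max\Big\{\sqrt d\,\frac{\log d}{\log k},\ \sqrt{\frac d{\log k}}\Big\}.$$

*Proof* Suppose that $U_1,\dots,U_{k+1}\subseteq\mathbb R^{d-1}$ are disjoint finite sets with a common centroid, and let $\alpha\le0<\beta$. Suppose also that each $w$ in their union $U$ has a vector $z_w$ with
$$\langle w,z_w\rangle=1,\qquad\alpha\le\langle u,z_w\rangle\le\beta\quad\text{for all }u\in U\setminus\{w\}.$$
We claim that
$$T(d,k,\mu)\ge\frac{\mu}{6(\beta-\alpha)}.\tag{7}$$

Read the indices of the $U_l$ cyclically and put $\delta=3/(M-2)\le1$. Take the criterion $o=(0,-\delta)$, together with a criterion $a_{uw}=(u-w,1)$ for each arc $(u,w)\in U_l\times U_{l+1}$. Since the centroids agree,
$$-a_{uw}=\frac1{|U_{l-1}|}\sum_{u'\in U_{l-1}}a_{u'u}+\frac1{|U_{l+2}|}\sum_{w'\in U_{l+2}}a_{ww'}+\frac3\delta\,o ,$$
and the coefficient sum is $M$. Also, $-o$ is $\delta$ times the average of the $a_{uw}$ over $U_1\times U_2$. So the whole problem has bound at most $M$.

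The criterion $o$ alone has infinite bound. Any other selection $I$ of at most $k$ criteria contains an arc, but misses all arcs between some two consecutive layers. Its arcs thus form an acyclic graph. Hence $I$ contains an arc $(u,w)$ such that no selected arc leaves $w$.

At $z=(z_w,\alpha-\beta)$, every selected arc has value at most $0$, the arc $(u,w)$ has value at most $-1$, and $o$ has value $\delta(\beta-\alpha)$. Therefore
$$\mu_I(0)\ge\frac{M-2}{3(\beta-\alpha)}\ge\frac{M}{6(\beta-\alpha)},$$
which proves (7).

For the first estimate we use the polynomial designs of Nisan and Wigderson (1994). A related finite-field example for polytope approximation appears in Eisenbrand et al. (2026). By (6) we may assume $d\ge5$. Bertrand's postulate gives a prime $q$ with $c\sqrt d\le q\le\sqrt{d-1}$. Let $s$ be the least integer with $q^s>k$, so that $s\le C\log k/\log d$.

If $s<q$, consider the indicator vectors in $\mathbb R^{q^2}$ of the graphs of polynomials of degree at most $s$ over $\mathbb F_q$. Group together the polynomials that differ by a constant. This gives $q^s$ groups, each with centroid $\frac1q\mathbf 1$. Two distinct graphs share at most $s$ points, so we may take $z_w=w/q$, $\alpha=0$ and $\beta=s/q$. By (7), $T(d,k,\mu)\ge\mu q/(6s)$. If $s\ge q$, the same inequality follows from (6).

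For the second estimate put $\tau=3\sqrt{\log k/(d-1)}$. By (6) we may assume $\tau<1$. Let the $U_l$ be independent uniformly random rotations of the vertex set of a regular simplex inscribed in the unit sphere of $\mathbb R^{d-1}$. Inner products within one simplex equal $-1/(d-1)\ge-\tau$. For vertices of different simplices, the spherical cap estimate gives
$$\mathbb P\{|\langle u,w\rangle|>\tau\}\le2\exp(-(d-1)\tau^2/2)=2k^{-9/2}.$$
There are at most $k^4/2$ pairs. So for some choice of rotations, (7) applies with $z_w=w$ and $\beta=-\alpha=\tau$. $\square$

We can now state the main result.

**Theorem 3** *Let $d\ge2$ and $\mu\ge1$. The following assertions hold, with absolute constants $c,C>0$:*

1° *If $1\le k<2d$, then $T(d,k,\mu)=\infty$.*

2° *If $2d\le k\le d^A$, then*
$$\frac cA\,\mu\Big(\frac{d^2}k+\sqrt d\Big)\le T(d,k,\mu)\le C\mu\Big(\frac{d^2}k+\sqrt d\Big).$$

3° *For every $k\ge2d$,*
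$$c\mu\Big(1+\frac{d^2}k+\sqrt{\frac d{\log k}}\Big)\le T(d,k,\mu)\le C\mu\Big(1+\frac{d^2}k+\sqrt{\frac{d\log d}{\log k}}\Big).$$

*Proof* Assertion 1° and both lower bounds follow from (6) and Lemmas 6 and 7.

For the upper bound in 2°, use Theorem 2 (1°) if $k\le4C_0d$. Otherwise use Theorem 2 (2°) with $R=k/(4C_0d)$, for which $|I|\le2d+k/2\le k$. This also gives the upper bound in 3° when $k\le d^8$.

If $k>d^8$, put $s=\lfloor\log k/\log d\rfloor-3$, so that $s\ge\log k/(2\log d)$. Then $2(d+1)\binom{d+s-1}s\le d^{s+3}\le k$, and Theorem 2 (3°) applies. $\square$

*Remark 3* For $\mu\ge d+3$ we have $M=\mu$, so all the lower bounds hold already for unconstrained problems with linear criteria. In particular, for such $\mu$, Lemma 6 shows that the factor $(\mu+2)d$ of Almendra-Hernández et al. (2022) has optimal order.

*Remark 4* By Theorem 3 (3°), a guarantee $T(d,k,\mu)\le\kappa\mu$ forces $\log k\ge cd/\kappa^2$. Conversely, Theorem 2 (3°) with $s=d$ gives $T(d,k,\mu)\le4\mu$ for $k\ge2(d+1)4^d$. For superpolynomial $k$, the two estimates in Theorem 3 (3°) differ by a factor of at most $C\sqrt{\log d}$. We have not closed this gap.

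Write $\text{p-eq}_\mu(D\mid f_I)=\{x\in D\mid\mu_I(x)\le\mu\}$. For a convex problem, Corollary 3 of Popovici (2017) says that
$$\text{w-eq}(D\mid f)=\bigcup_{\mu\ge1}\ \bigcup_{\emptyset\ne I\subseteq I_n}\text{p-eq}_\mu(D\mid f_I).$$
Each level of this decomposition can now be covered by small subproblems.

**Corollary 1** *For a convex problem of dimension $d\ge2$, and for $k\ge2d$ and $\mu\ge1$, we have*
$$\bigcup_{\emptyset\ne I\subseteq I_n}\text{p-eq}_\mu(D\mid f_I)\subseteq\bigcup_{1\le|I|\le k}\text{p-eq}_\nu(D\mid f_I)\subseteq\text{w-eq}(D\mid f),$$
*where $\nu=C\mu(d^2/k+\sqrt d)$.*

*Proof* For the first inclusion, apply the upper bound of Theorem 3 to each $f_I$ in place of $f$. Its proof gives this value of $\nu$ for every $k\ge2d$. The second inclusion follows from the definitions. $\square$

The upper bounds extend to the subconvexlike bifunctions of Popovici (2017), with $d$ measured in the outcome space.

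**Corollary 2** *Let $D$ be any nonempty set and let $x\in D$. Suppose that $\operatorname{cl}(f(x,D)+\mathbb R^n_+)$ is convex and that $f(x,D)$ spans a space of dimension at most $d$. If $\mu_{I_n}(x)\le\mu$, then $\mu_I(x)\le T(d,k,\mu)$ for some $I$ with $1\le|I|\le k$.*

*Proof* The set $\{w\in\mathbb R^n\mid-w_i\le\mu\max_jw_j^+\ \forall i\}$ is closed and upward, and it contains $f(x,D)$. It therefore contains $\operatorname{cl}(f(x,D)+\mathbb R^n_+)$, and hence also $D'=\operatorname{conv}f(x,D)$. Apply the definition of $T$ to the bifunction $(w,w')\mapsto w'-w$ on $D'$, at the point $0_n$. $\square$

Finally, Theorem 1 gives a decomposition in which one subproblem serves many solutions at once. No convexity is needed. We write $\operatorname{eq}(D\mid\langle w,f\rangle)$ for the set of $x\in D$ such that $\langle w,f(x,y)\rangle\ge0$ for all $y\in D$.

**Corollary 3** *Suppose that $f_1,\dots,f_n$ span a space of functions of dimension $m\ge1$. For every $R\ge1$ there is a nonempty $I$ with $|I|\le2C_0Rm$ such that*
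$$\bigcup_{w\in[1,R]^n}\operatorname{eq}(D\mid\langle w,f\rangle)\subseteq\text{p-eq}(D\mid f_I).$$

*Proof* Apply Theorem 1 to the vectors $f_i$, with $2R$ in place of $R$. The resulting set $I$ is nonempty because $f\ne0$. Let $\mathbf 1_I$ be its indicator vector. For $w\in[1,R]^n$ we have $2w-\mathbf 1_I\in[1,2R]^n$, so
$$2\langle w,f\rangle=\sum_{i\in I}w_i'f_i\quad\text{with all }w_i'\ge1.$$
If this sum is nonnegative at $(x,y)$ for all $y\in D$, then $\mu_I(x)\le\sum_{i\in I}w_i'<\infty$. $\square$
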